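# A Sharp Tail Condition for Identifying Average Causal Derivatives under Weak Unconfoundedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The partially linear regression coefficient has been interpreted as a weighted average of individual marginal effects, using weak unconfoundedness and a uniform bound on those effects. We determine how far the bound can be relaxed when response curves are continuously differentiable and the generalized propensity score is continuous. Let quantile profiles $a$ and $b$ describe the tails of the marginal effects and of the selection on response curves. If $\int_0^1 ab<\infty$, every weighted average causal derivative that exists is identified. If $\int_0^1 ab=\infty$, the identified set is the real line at every observed distribution satisfying a smoothness condition on its conditional quantiles. In particular, finite moments of orders $p$ and $q$ for these two quantities suffice exactly when $1/p+1/q\le1$. In a closed-form example, weak unconfoundedness holds and the data follow a homoscedastic linear regression with slope $1$, yet every unit has marginal effect $-1$ at its own dose.

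Keywords: *Continuous treatment effects; Weak unconfoundedness; Average derivative; Partial identification*

## 1 Introduction

A common summary of a continuous treatment averages, over units, the slope of each unit's response curve at the dose it receives. With a weight $w$, this is the weighted average causal derivative $\dot\tau_w=\mathbb E[w(D_i,X_i)Y_i'(D_i)]$. Its observable counterpart $\tau_w$ replaces the individual slope by the slope of the regression function.

Hines et al. (2023) and Yu (2025) show that, under homoscedasticity, the partially linear regression coefficient $\tau^*$ minimizes a sample-conditional efficiency bound among the estimands $\tau_w$. Yu's causal interpretation of $\tau^*$ rests on Proposition 1 of that paper, which states that $\dot\tau_w=\tau_w$. The proposition uses the weak unconfoundedness of Imbens (2000) and Hirano and Imbens (2004), under which each potential outcome separately is independent of the dose given covariates. It also assumes that all individual slopes obey one bound.

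Related results make stronger independence assumptions. Altonji and Matzkin (2005) and Hoderlein and Mammen (2007) take all unobserved heterogeneity to be conditionally independent of the dose. Rothenhäusler and Yu (2019) combine a local ignorability condition with bounded slopes. Yu (2026) weakens the regularity conditions, but for targets defined through limits of shift effects and derivatives of mean potential outcomes.

A bound on slopes excludes even a normally distributed random coefficient, and one might expect a moment condition to do the same work. The obstacle is that weak unconfoundedness restricts the level of a curve at each dose, while still allowing the dose to depend on the shape of the curve.

In this paper, we find the exact trade-off between such dependence and the tails of the slopes. We maintain continuously differentiable curves and a continuous generalized propensity score. Our negative results hold at every observed distribution whose conditional quantiles are continuously differentiable, with a positive derivative in the rank and a bounded derivative in the dose (Assumption 2).

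First, we measure selection by the likelihood ratio between the actual assignment and a randomized one. If $a$ and $b$ are tail profiles for the slope and for this ratio, then $\dot\tau_w$ is identified if and only if $\int_0^1ab<\infty$. Sufficiency is a short application of the Hardy–Littlewood inequality. The main result is the converse: when the integral diverges, $Y_i'(D_i)$ can approximate any bounded function of the data.

Second, we show that Yu's boundedness assumption is close to the best possible when selection is unrestricted. It can be weakened to integrability of $\sup_d|Y_i'(d)|$, but to no nonintegrable tail bound on that supremum. No finite-moment condition on $Y_i'(d)$ suffices, even one that is uniform in $d$.

Finally, we consider two ways to restore the interpretation of $\tau^*$. When the integral diverges, monotone response yields only the bounds $0$ and $\tau^*$. Unconfoundedness for pairs of doses yields identification whenever $Y_i'(D_i)$ is integrable.

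We know of two earlier negative results that are close in spirit. Gill and Robins (2001) point out that, without continuity, potential outcomes can be altered on null sets so that identification fails. Our curves are continuously differentiable, and the dose-response curve stays identified. Blackwell and Dubins (1963) show that an integrable envelope is necessary for dominated convergence under arbitrary conditioning. Proposition 2 below is an analogue in which the conditioning must respect weak unconfoundedness and reproduce a given observed distribution.

Section 2 gives the setup and Section 3 the identification boundary. Section 4 turns to the optimal estimand, Section 5 presents the closed-form example, and Section 6 concludes. Proofs are in the Appendices.

## 2 Causal Derivatives under Weak Unconfoundedness

### 2.1 Setup

Doses lie in an open interval $\mathcal D$, possibly $\mathbb R$. Covariates lie in a closed subset $\mathcal X$ of a Euclidean space. A *structure* $P$ is a joint distribution of the response curve $Y_i(\cdot)$, the dose $D_i$ and the covariates $X_i$. We observe $O_i=(Y_i,D_i,X_i)$.

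**Assumption 1.**

*a. (Consistency) $Y_i=Y_i(D_i)$ and $\mathbb E|Y_i|<\infty$.*

*b. (Weak Unconfoundedness) $Y_i(d)\perp D_i\mid X_i$ for every $d\in\mathcal D$.*

*c. (Local Overlap) $D_i$ has a conditional density $f(d|x)$ that is continuous in $d$.*

*d. (Smoothness) $d\mapsto Y_i(d)$ is continuously differentiable.*

These are the conditions of Yu (2025), without the uniform bounds on $Y_i(d)$ and $Y_i'(d)$.

A *weight* is a function $w(d,x)$ with $\mathbb E|w(D_i,X_i)|<\infty$ and $\mathbb E[w(D_i,X_i)]=1$. Writing $\mu(d,x)=\mathbb E[Y_i|D_i=d,X_i=x]$, we compare

$$\dot\tau_w=\mathbb E[w(D_i,X_i)Y_i'(D_i)]\qquad\text{and}\qquad\tau_w=\mathbb E[w(D_i,X_i)\mu'(D_i,X_i)].$$

We say that $\dot\tau_w$ exists if its integrand is integrable. Its *identified set* in a class of structures consists of the values it takes over members that generate the observed distribution.

### 2.2 Selection and Tail Profiles

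Each structure $P$ has a *randomized counterpart* $\tilde P$, with expectation $\tilde{\mathbb E}$. It keeps the distribution of $(Y_i(\cdot),X_i)$ and draws $D_i$ from $f(\cdot|X_i)$ independently of the curve. When $P\ll\tilde P$, the *selection ratio* is

$$\pi=\frac{dP}{d\tilde P}=\frac{f(D_i\mid X_i,Y_i(\cdot))}{f(D_i\mid X_i)}.$$

Strong unconfoundedness is the case $\pi=1$. In general, $\tilde{\mathbb E}[\pi\log\pi]$ is the conditional mutual information between the dose and the curve.

For a random variable $\xi$, let $\xi^\downarrow(u)=\inf\{c\ge0:\tilde P(|\xi|>c)\le u\}$. A *tail profile* is a nonincreasing integrable function $a:(0,1]\to[1,\infty)$. We write $\xi\prec a$ if, for some finite $C$,

$$\int_0^u\xi^\downarrow\le C\int_0^ua\qquad\text{for all }u\in(0,1].$$

For tail profiles $a$ and $b$, define

$$\mathcal M(a,b)=\{P:\ \text{Assumption 1 holds},\ P\ll\tilde P,\ Y_i'(D_i)\prec a,\ \pi\prec b\}.$$

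Both tails are evaluated under $\tilde P$, so $a$ describes the slopes that would arise in a randomized trial.

## 3 The Identification Boundary

### 3.1 Sufficiency

**Theorem 1** (Identification). *If $\int_0^1ab<\infty$, then every structure in $\mathcal M(a,b)$ satisfies*

$$\mathbb E[Y_i'(D_i)\mid D_i,X_i]=\mu'(D_i,X_i)\quad\text{almost surely}.\tag{1}$$

*Hence $\dot\tau_w=\tau_w$ whenever $\dot\tau_w$ exists.*

Here $\mu'$ is the almost-everywhere derivative of the continuous version of $\mu(\cdot,x)$. Its existence is part of the proof. Taking $b=1$ shows that integrable slopes suffice whenever the selection ratio is bounded.

### 3.2 Necessity

The converse holds at each observed distribution in the following class.

**Assumption 2.** *$\mathbb E|Y_i|<\infty$, and $f(d|x)$ is jointly continuous. The conditional quantile function $Q(u,d,x)$ of $Y_i$ has a version on $(0,1)\times\mathcal D\times\mathcal X$ with jointly continuous partial derivatives $Q_u$ and $Q_d$, where $Q_u>0$ and $Q_d$ is bounded.*

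One example is a partially linear model with normal errors and continuous $f$. Every distribution in this class is generated by the *benchmark* structure $Y_i(d)=Q(U_i,d,X_i)$, with $U_i$ uniform and independent of $(D_i,X_i)$. The benchmark belongs to every $\mathcal M(a,b)$.

**Theorem 2** (Converse). *Suppose that $\int_0^1ab=\infty$ and that the observed distribution satisfies Assumption 2. Let $w$ be any weight.*

*a. For every bounded measurable $g$ and every $\delta>0$, some structure in $\mathcal M(a,b)$ generates the observed distribution and has*

$$\mathbb E\big[(1+|w(D_i,X_i)|)\,|Y_i'(D_i)-g(O_i)|\big]<\delta.$$

*b. The identified set of $\dot\tau_w$ in $\mathcal M(a,b)$ is $\mathbb R$. Each value is attained with $\pi$ bounded away from zero.*

*If $Q$ is bounded, so are the potential outcomes in these structures.*

The failure is therefore not caused by a lack of overlap, even conditional on the whole response curve. The next lemma is the main step of the proof.

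**Lemma 1.** *Suppose that $\int_0^1ab=\infty$, and let $0<\eta\le1/8$. There are a uniform variable $T$ on $(0,1)$, a discrete random element $\omega$, and a continuous function $K:[0,1]\to[0,\infty)$ determined by $\omega$, with the following properties for some finite $C$.*

*a. $\int_0^1|1-K(s)|\,ds\le10\eta$ for every $\omega$.*

*b. For every $t$, $\mathbb E[K(s)|T=t]=1$ for all $s\ne t$, while $\mathbb E[K(t)|T=t]\le\eta$.*

*c. $\Pr\big(K(s)>Ca(2^{-m})\big)\le C2^{-m}$ for all $s$ and all integers $m\ge0$.*

*d. The law of $(\omega,T)$ has a density $r$ with respect to the product of its marginals. Under that product, $\Pr\big(r>Cb(2^{-m})\big)\le C2^{-m}$ for all integers $m\ge0$.*

Think of $K$ as the slope of a unit's curve and of $T$ as its dose. A typical unit sits on a short flat stretch. The missing slope is supplied by rarer units with steep curves, which sit on shorter flat stretches of their own, and so on. Each round uses a fixed amount of $\int ab$, so divergence permits infinitely many rounds. The deficit is then confined to the point $s=T$. There it affects the slope at the received dose, but no integral of the slope.

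**Corollary 1.** *Maintain Assumptions 1 and 2 and $P\ll\tilde P$, and let $w$ be any weight.*

*a. Let $1\le p,q<\infty$. Under $\tilde{\mathbb E}|Y_i'(D_i)|^p<\infty$ and $\tilde{\mathbb E}[\pi^q]<\infty$, the identified set is $\{\tau_w\}$ if $1/p+1/q\le1$, and $\mathbb R$ otherwise.*

*b. Let $\beta>0$. Under $\tilde{\mathbb E}[\pi\log\pi]<\infty$ and $\tilde{\mathbb E}\exp(c|Y_i'(D_i)|^\beta)<\infty$ for some $c>0$, the identified set is $\{\tau_w\}$ if $\beta\ge1$, and $\mathbb R$ otherwise.*

These conditions require only that moments be finite. In part a, numerical bounds on the moments do not help either, if they leave any slack around the benchmark.

**Proposition 1** (Small Departures from Randomization). *Let $1\le p,q<\infty$ with $1/p+1/q>1$, and let Assumption 2 hold. For every weight $w$, $c\in\mathbb R$ and $\delta>0$, some structure satisfying Assumption 1 generates the observed distribution and has*

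$$\dot\tau_w=c,\qquad\tilde{\mathbb E}|\pi-1|^q<\delta,\qquad\tilde{\mathbb E}|Y_i'(D_i)|^p<\mathbb E|Q_d(U_i,D_i,X_i)|^p+\delta.$$

### 3.3 When Selection is Unrestricted

Yu (2025) places no condition on $\pi$. In that setting, no moment of the slope at fixed doses can replace boundedness.

**Corollary 2.** *Let $\Phi:[0,\infty)\to[0,\infty)$ be any nondecreasing function. Under Assumptions 1 and 2 and*

$$\sup_{d,x}\ \mathbb E\big[\Phi(|Y_i'(d)|)\mid X_i=x\big]<\infty,$$

*the identified set of $\dot\tau_w$ is $\mathbb R$ for every weight $w$.*

A condition on the envelope $L_i=\sup_d|Y_i'(d)|$ can succeed, and the threshold is integrability.

**Proposition 2** (Envelope Conditions). *Let $\ell:(0,1]\to[1,\infty)$ be nonincreasing. Consider the structures that satisfy Assumption 1 and, for some finite $C$, have $P(L_i>C\ell(u))\le u$ for all $u$. If $\int_0^1\ell<\infty$, they all satisfy Equation (1). If $\int_0^1\ell=\infty$ and Assumption 2 holds, the identified set of $\dot\tau_w$ is $\mathbb R$ for every weight $w$.*

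## 4 Implications for the Optimal Estimand

Suppose that second moments are finite and that each set $\{d:f(d|x)>0\}$ is an interval. Under Assumption 2, the integration by parts in Hines et al. (2023) and Yu (2025) gives

$$\tau^*=\frac{\mathbb E[Cov(D_i,Y_i|X_i)]}{\mathbb E[Var(D_i|X_i)]}=\tau_{w^*}$$

for a nonnegative weight $w^*$. Section 3 therefore determines when $\tau^*$ must equal $\dot\tau_{w^*}$. Since Theorem 2 covers every weight, choosing a different one does not avoid the problem.

### 4.1 Monotone Responses

Sign reversals can be excluded by assuming that the treatment helps every unit. The regression estimand then becomes an upper bound.

**Theorem 3** (Monotone Responses). *Suppose that $\int_0^1ab=\infty$, that Assumption 2 holds with $Q_d>0$, and that $w\ge0$. The identified set $\mathcal I$ of $\dot\tau_w$ among structures in $\mathcal M(a,b)$ with nondecreasing curves satisfies*

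$$(0,\tau_w]\subseteq\mathcal I\subseteq[0,\tau_w].$$

### 4.2 Interpretations That Survive

A modest strengthening of unconfoundedness removes the need for tail profiles.

**Proposition 3** (Pairwise Unconfoundedness). *Suppose that Assumption 1 holds, that $\mathbb E|Y_i'(D_i)|<\infty$, and that $(Y_i(d),Y_i(d'))\perp D_i\mid X_i$ for all $d,d'$. Then Equation (1) holds.*

One can also change the target. In all of our constructions, $Y_i(d)$ has quantile function $Q(\cdot,d,X_i)$ given $(D_i,X_i)$, at every $d$. Every average shift effect $\mathbb E[w\{Y_i(D_i+\nu)-Y_i(D_i)\}]/\nu$ thus equals its benchmark value, and the limiting shift effect studied by Yu (2026) is unaffected. What fails is the equality between that limit and the average individual slope. For the same reason, an experiment that records $D_i$ and then shifts the dose cannot distinguish our structures from the benchmark.

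## 5 Example: A Linear Regression with Reversed Marginal Effects

Let $D_i$, $S_i$ and $U_i$ be independent and uniform on $(0,1)$, with no covariates. With $z=(d-D_i)/S_i$, put

$$A_i(d)=(1-S_i)\frac{2z^3}{(1+z^2)^2}-S_i\frac{z}{1+z^2}.$$

Since $|A_i|<2/3$, the equation $V-A_i(d)V(1-V)=U_i$ has a unique root $V_i(d)\in(0,1)$, which is real analytic in $d$. Define

$$Y_i(d)=d+2\log\frac{V_i(d)}{1-V_i(d)}.$$

To check weak unconfoundedness, let $\chi(z)=z/(1+z^2)$. Then $A_i(d)$ is the derivative at $s=S_i$ of $s(1-s)\chi((d-D_i)/s)$. This function of $s$ vanishes at both ends of $(0,1)$, so $\mathbb E[A_i(d)|D_i]=0$. Consequently

$$P(V_i(d)\le v\mid D_i)=v-v(1-v)\,\mathbb E[A_i(d)|D_i]=v,$$

and $Y_i(d)\perp D_i$ for every $d$.

At the received dose, $A_i(D_i)=0$ and $A_i'(D_i)=-1$. Hence $V_i(D_i)=U_i$ and $V_i'(D_i)=-U_i(1-U_i)$, which gives

$$Y_i=D_i+2\log\frac{U_i}{1-U_i},\qquad Y_i'(D_i)=-1.$$

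The data follow a homoscedastic linear regression with $\tau^*=1$, while $\dot\tau_w=-1$ for every weight. The envelope is at most a constant times $1/S_i$, so it has all moments of order below one. Passing $Y_i(d)$ through the logistic distribution function gives bounded outcomes with $\dot\tau_w=-\tau_w$.

## 6 Conclusion

Under weak unconfoundedness, the bound on individual slopes is an identifying assumption. It can be traded against a restriction on selection, and $\int_0^1ab<\infty$ describes the trade exactly. Beyond that boundary, the regression coefficient need not share even the sign of the average marginal effect at the received dose, although it still summarizes mean potential outcomes. An integrable envelope or pairwise unconfoundedness restores the individual-level interpretation.

## References

Altonji, J. G. and R. L. Matzkin (2005): "Cross section and panel data estimators for nonseparable models with endogenous regressors," *Econometrica*, 73, 1053–1102.

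Bennett, C. and R. Sharpley (1988): *Interpolation of Operators*, Academic Press.

Blackwell, D. and L. E. Dubins (1963): "A converse to the dominated convergence theorem," *Illinois Journal of Mathematics*, 7, 508–514.

Gill, R. D. and J. M. Robins (2001): "Causal inference for complex longitudinal data: the continuous case," *Annals of Statistics*, 29, 1785–1811.

Hines, O., K. Diaz-Ordaz, and S. Vansteelandt (2023): "Optimally weighted average derivative effects," arXiv:2308.05456.

Hirano, K. and G. W. Imbens (2004): "The propensity score with continuous treatments," in *Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives*, Wiley, 73–84.

Hoderlein, S. and E. Mammen (2007): "Identification of marginal effects in nonseparable models without monotonicity," *Econometrica*, 75, 1513–1518.

Imbens, G. W. (2000): "The role of the propensity score in estimating dose-response functions," *Biometrika*, 87, 706–710.

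Rothenhäusler, D. and B. Yu (2019): "Incremental causal effects," arXiv:1907.13258.

Yu, F. (2025): "Generalized propensity score weighting for continuous treatments," working paper, University of Sydney.

Yu, F. (2026): "Identification and estimation of optimal continuous treatment effects," arXiv:2609.19031.

## A Appendix: Proofs

Unit subscripts are dropped from here on. We use three standard facts about rearrangements (Bennett and Sharpley, 1988, Chapter 2).

**(R1)** If $\xi_1\prec a$ and $\xi_2\prec b$ with constants $C_1$ and $C_2$, then $\tilde{\mathbb E}[|\xi_1\xi_2|1_E]\le C_1C_2\int_0^{\tilde P(E)}ab$ for every event $E$. This is the Hardy–Littlewood inequality followed by two applications of Hardy's lemma.

**(R2)** $\int_0^u\xi^\downarrow=\min_{c\ge0}\{cu+\tilde{\mathbb E}(|\xi|-c)_+\}$. Hence the relation $\prec a$ is preserved by sums and by conditional expectations.

**(R3)** If $\xi\prec a$ with constant $C$, then $\tilde{\mathbb E}\,\Phi(|\xi|/C)\le\int_0^1\Phi(a)$ for every nondecreasing convex $\Phi$.

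We also use an elementary criterion.

**(R4)** If $\tilde P(|\xi|>Ca(2^{-m}))\le C2^{-m}$ for all $m\ge0$, with $C\ge1$, then $\xi\prec a$. Indeed, $\xi^\downarrow(u)\le Ca(u/(2C))$, so $\int_0^u\xi^\downarrow\le2C^2\int_0^ua$.

Let $P_{t,x}$ and $P_x$ be regular conditional laws of the curve given $(D,X)=(t,x)$ and given $X=x$.

**Lemma A.1.** *Let Assumption 1 hold.*

*a. For almost every $(t,x)$, $Y(d)$ has the same law under $P_{t,x}$ and $P_x$ for all $d$ simultaneously. Hence, for every $\nu$, the law of $(Y(D+\nu),D,X)$ on $\{D+\nu\in\mathcal D\}$ is the same under $P$ and $\tilde P$.*

*b. If $\tilde{\mathbb E}|Y'(D)|<\infty$, then $\mu(\cdot,x)$ has a locally absolutely continuous version on $\{f(\cdot|x)>0\}$ for almost every $x$, and $\tilde{\mathbb E}[Y'(D)|D,X]=\mu'(D,X)$.*

*Proof.* Outside one null set, the laws in part a agree at all rational $d$. Continuity of the curves extends this to all $d$. Taking $d=t+\nu$ gives the second statement.

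For part b, the case $\nu=0$ shows that $\mathbb E[Y(d)|X=x]$ is a version of $\mu$, finite almost everywhere. For almost every $x$, the function $d\mapsto\mathbb E[|Y'(d)|\mid X=x]$ is locally integrable on $\{f(\cdot|x)>0\}$, because $f(\cdot|x)$ is locally bounded below there. On each component of that set, Fubini's theorem gives

$$\mu(d',x)-\mu(d,x)=\int_d^{d'}\mathbb E[Y'(s)|X=x]\,ds.$$

Differentiating proves the claim. $\square$

*Proof of Theorem 1.* Let $\mathcal G_N$ be the set of $(d,x)$ such that $d+1/N\in\mathcal D$ and $0<f(d|x)\le2f(d+s|x)$ for all $s\in[0,1/N]$. By Assumption 1c, these sets increase to a set of probability one. Fix $N$ and a measurable $\psi$ with $|\psi|\le1_{\mathcal G_N}$. Put $\xi_s=\psi(D,X)Y'(D+s)$ for $s\in[0,1/N]$.

Under $\tilde P$ the dose is independent of the curve given $X$. A change of variables therefore gives

$$\tilde P(|\xi_s|>c)\le2\tilde P(|Y'(D)|>c)\qquad\text{for all }c\ge0.$$

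Thus $\xi_s\prec a$ with a constant that does not depend on $s$. By (R1), the families $\{\pi\xi_s\}$ and $\{\xi_s\}$ are uniformly integrable under $\tilde P$. So are their averages $\{\pi\Delta_\nu\}$ and $\{\Delta_\nu\}$, where

$$\Delta_\nu=\frac1\nu\int_0^\nu\xi_s\,ds=\psi(D,X)\frac{Y(D+\nu)-Y(D)}{\nu},\qquad0<\nu\le1/N.$$

Since $\psi Y(D)$ and $\Delta_\nu$ are integrable under $\tilde P$, so is $\psi Y(D+\nu)$. Applying Lemma A.1a to the two terms separately yields

$$\mathbb E[\Delta_\nu]=\tilde{\mathbb E}[\Delta_\nu].\tag{A.1}$$

The left side equals $\tilde{\mathbb E}[\pi\Delta_\nu]$, and $\Delta_\nu\to\psi Y'(D)$ pointwise as $\nu\to0$. Uniform integrability and Lemma A.1b give

$$\mathbb E[\psi Y'(D)]=\tilde{\mathbb E}[\psi Y'(D)]=\mathbb E[\psi\mu'(D,X)].$$

Finally, $\mathbb E|Y'(D)|<\infty$ by (R1). Since $N$ and $\psi$ are arbitrary, Equation (1) follows. $\square$

*Proof of Lemma 1.* The construction has five steps.

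**Blocks.** Put $a_m=a(2^{-m})$ and $b_m=b(2^{-m})$. By monotonicity,

$$\sum_m2^{-m}(a_m+b_m)<\infty,\qquad\sum_m2^{-m}a_mb_m=\infty.$$

Choose $m_0\ge0$ with $\sum_{m>m_0}2^{-m}(a_m+b_m)\le\eta/2$. Split the integers above $m_0$ into consecutive finite blocks $B_1,B_2,\dots$, each with $\sum_{m\in B_k}2^{-m}a_mb_m\ge2$.

Next choose integers $n_0<n_1<\cdots$, each dividing the next, such that $n_{k-1}-1\ge(a_m+b_m)/\eta$ for all $m\in B_k$. In particular, $n_0\ge2/\eta$. For $m\in B_k$, set

$$N_m=1+\Big\lfloor\frac{\eta(n_{k-1}-1)}{a_m+b_m}\Big\rfloor,\qquad\theta_m=\frac{N_m-1}{n_{k-1}-1}.$$

Then

$$\frac{\eta}{2(a_m+b_m)}\le\theta_m\le\frac{\eta}{a_m+b_m},\qquad2\le N_m\le2\theta_mn_{k-1}\le n_{k-1}.\tag{A.2}$$

It follows that $\sum_{m>m_0}2^{-m}/\theta_m\le1$ and that

$$\lambda_k:=\Big(\sum_{m\in B_k}2^{-m}a_mb_m(1-\theta_m)\Big)^{-1}\le1.$$

**Grids.** At level $k$, use the cells $[(j-1)/n_k,\,j/n_k)$ for $1\le j\le n_k$. Let $j_k(t)$ index the cell containing $t$. The hat functions $h_{k,i}(s)=(1-|n_ks-i|)_+$, for $0\le i\le n_k$, sum to one on $[0,1]$.

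Put $\varphi_{k,j}=h_{k,j-1}+h_{k,j}$. This function takes values in $[0,1]$, equals one on cell $j$, and vanishes at distance $1/n_k$ or more from it. Its integral is at most $2/n_k$. At any point, at most three of the $\varphi_{k,j}$ are nonzero, and their sum is at most two.

For $t$ in cell $j$ of level $k$, define

$$W_k^t=W_{k,j}=\prod_{i=0}^k\varphi_{i,j_i(t)}.$$

The product depends only on $(k,j)$ because the grids are nested. We have $W_{k,j}\le\varphi_{k,j}$ and

$$W_{k-1}^t\,(1-\varphi_{k,j_k(t)})=W_{k-1}^t-W_k^t,\qquad\lim_{k\to\infty}W_k^t(s)=1\{s=t\}.\tag{A.3}$$

**The joint law.** We first define a reference law $P_0$ for $\omega=(J,M,\zeta,\varepsilon)$. Let $J$ be uniform on $\{1,\dots,n_0\}$ and independent of the rest. Let $M=m$ with probability $2^{-m}/\theta_m$ for $m>m_0$, and $M=0$ with the remaining probability. Given $M=m\in B_k$, draw $\varepsilon$ and $\zeta$ independently as follows.

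- The coordinates $\varepsilon_0,\dots,\varepsilon_{n_k}$ are independent fair draws from $\{0,1\}$.
- With probability $\theta_mn_{k-1}/N_m$, the vector $\zeta$ is the indicator of a uniformly chosen $N_m$-element subset of $\{1,\dots,n_{k-1}\}$. Otherwise $\zeta=0$.

The last probability is at most one because $N_m\le n_{k-1}$. Given $M=m$, each $\zeta_j$ has mean $\theta_m$, and $\zeta_i\zeta_j$ has mean $\theta_m^2$ for $i\ne j$. The $\zeta_j$ are thus uncorrelated, and at most $N_m$ of them are nonzero.

For $M=m\in B_k$, define

$$Z(s)=\lambda_ka_m\Big(\sum_j\zeta_jW_{k-1,j}(s)\Big)\Big(\sum_i2\varepsilon_ih_{k,i}(s)\Big),$$

$$\gamma(\omega,t)=1+4b_m\big(\zeta_{j_{k-1}(t)}-\theta_m\big)\,1\{\varepsilon_{j_k(t)-1}=\varepsilon_{j_k(t)}=0\}.$$

For $M=0$, let $Z=0$ and $\gamma=1$. By (A.2), $\gamma\ge1-4\eta\ge1/2$. Also $\mathbb E_0[\gamma(\omega,t)|M]=1$.

Now draw $T$ uniformly. Given $T=t$, draw $\omega$ from the density

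$$R(\omega,t)=n_0\,1\{J=j_0(t)\}\,\gamma(\omega,t)$$

with respect to $P_0$.

**Conditional means.** The function

$$\bar Z(s)=\mathbb E_0Z(s)=\sum_k\lambda_k\sum_{m\in B_k}2^{-m}a_m\sum_jW_{k-1,j}(s)$$

is a uniformly convergent series. It is therefore continuous, and $0\le\bar Z\le\eta$. Given $M=m\in B_k$, we have

$$\mathbb E_0\Big[(\zeta_{j_{k-1}(t)}-\theta_m)\sum_j\zeta_jW_{k-1,j}\,\Big|\,M=m\Big]=\theta_m(1-\theta_m)W_{k-1}^t,$$

$$\mathbb E_0\Big[4\cdot1\{\varepsilon_{j_k(t)-1}=\varepsilon_{j_k(t)}=0\}\sum_i2\varepsilon_ih_{k,i}\,\Big|\,M=m\Big]=1-\varphi_{k,j_k(t)}.$$

Independence of $\zeta$ and $\varepsilon$, together with (A.3), gives

$$\mathbb E_0[Z(s)(\gamma(\omega,t)-1)\mid M=m]=\lambda_ka_mb_m\theta_m(1-\theta_m)\big(W_{k-1}^t(s)-W_k^t(s)\big).$$

Multiply by $2^{-m}/\theta_m$ and sum over $m\in B_k$. By the definition of $\lambda_k$, the result is $W_{k-1}^t(s)-W_k^t(s)$. These nonnegative terms telescope over $k$, so

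$$\mathbb E[Z(s)|T=t]=\bar Z(s)+\varphi_{0,j_0(t)}(s)-1\{s=t\}.\tag{A.4}$$

Define the continuous nonnegative function

$$K=\frac{1-\varphi_{0,J}+Z}{1+\bar Z}.$$

Since $J=j_0(T)$, Equation (A.4) gives $\mathbb E[K(s)|T=t]=1-1\{s=t\}/(1+\bar Z(t))$. This proves part b.

For part a, note that $|1-K|\le\bar Z+\varphi_{0,J}+Z$. The first two terms each have integral at most $\eta$. When $M=m\in B_k$, (A.2) gives $\int Z\le4a_mN_m/n_{k-1}\le8\eta$.

**Tails.** The marginal density of $\omega$ with respect to $P_0$ is $\bar R(\omega)=\int_0^1R(\omega,t)\,dt$. Since $\gamma\ge1/2$ and $\int_0^1\gamma\,dt\le1+8\eta$, we have $1/2\le\bar R\le2n_0$. Thus the marginal law of $\omega$ is at most $2n_0P_0$, and $r=R/\bar R\le2n_0\gamma$.

We have $Z\le4a_M$ and $P_0(M=m,\,Z(s)>0)\le3\cdot2^{-m}$. The event $K(s)>5a_m$ requires $M>m$ and $Z(s)>0$, so its probability is at most $6n_02^{-m}$. This proves part c.

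Similarly, $r(\omega,t)>10n_0b_m$ requires that $M>m$ and that the coordinate of $\zeta$ for the cell of $t$ equals one. Under the product law, this has probability at most $2n_02^{-m}$. This proves part d. $\square$

The next lemma turns a function $K$ into a structure with a prescribed observed distribution. Let

$$\mathcal O=\{(u,d,x)\in(0,1)\times\mathcal D\times\mathcal X:\ f(d|x)>0\}.$$

Let $\mathcal V$ consist of the continuous functions $v$ with compact support in $\mathcal O$ and continuous partial derivatives $v_u$ and $v_d$. Put $g_v=Q_d-Q_ufv$, and let $F(d|x)$ be the conditional distribution function of $D$.

**Lemma A.2.** *Let Assumption 2 hold, and let $v\in\mathcal V$ and $20\eta\|v_u\|_\infty\le1$. Let $T$ be uniform, and let $K$ be a continuous function determined by a random element $\omega$. Put $A(s)=\int_0^s(1-K)$. Suppose that $\int_0^1|1-K|\le10\eta$ and that $\mathbb E[A(s)|T=t]=0$ for all $s,t$.*

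*Take $X$, $(\omega,T)$ and a uniform $U$ to be independent. Set $D=F^{-1}(T|X)$, and define $V(d)$ and $Y(d)$ by*

$$V(d)+A(F(d|X))\,v(V(d),d,X)=U,\qquad Y(d)=Q(V(d),d,X).$$

*This structure satisfies Assumption 1 and generates the observed distribution. Given $(D,X)$, each $V(d)$ is uniform, and so is $V(D)$. Moreover,*

$$Y'(d)=Q_d-Q_u\frac{(1-K)fv+Av_d}{1+Av_u}=g_v+Q_u\frac{Kfv+A(fvv_u-v_d)}{1+Av_u},\tag{A.5}$$

*where $K$ and $A$ are evaluated at $F(d|X)$, $f$ at $(d|X)$, and the other functions at $(V(d),d,X)$.*

*Proof.* The map $u\mapsto u+Av$ has derivative at least $1/2$ and is the identity near $0$ and $1$. Hence $V(d)$ is well defined. The implicit function theorem gives continuous differentiability and (A.5).

Since $T=F(D|X)$, conditioning on $(D,X)$ is the same as conditioning on $(T,X)$. For all $u,d,t,x$,

$$P(V(d)\le u\mid T=t,X=x)=u+v(u,d,x)\,\mathbb E[A(F(d|x))\mid T=t]=u.$$

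Fixing $d$ gives weak unconfoundedness. Taking $d=F^{-1}(t|x)$ gives the observed distribution. $\square$

Below, $C_v$ denotes a finite constant that depends on $v$ and the observed distribution, but not on $\eta$.

*Proof of Theorem 2.* Apply Lemma A.2 to the objects from Lemma 1. Its mean-zero hypothesis follows from Lemma 1b and Tonelli's theorem. Since $v$ has compact support, (A.5) gives

$$|Y'(d)-g_v(V(d),d,X)|\le C_v\{K(F(d|X))+\eta\}.\tag{A.6}$$

The potential outcomes lie in the range of $Q$, so they are bounded if $Q$ is.

**Membership in $\mathcal M(a,b)$.** The function $g_v$ is bounded. By (A.6) and Lemma 1c, there is a finite $C$ such that

$$P\big(|Y'(d)|>Ca(2^{-m})\mid X=x\big)\le C2^{-m}\qquad\text{for all }d,x,m.\tag{A.7}$$

Hence $Y'(D)\prec a$ by (R4). The curve is a function of $(\omega,U,X)$, so $\tilde P$ is obtained by making $T$ independent of $\omega$. It follows that $P\ll\tilde P$, with $\pi=\tilde{\mathbb E}[r(\omega,T)\mid Y(\cdot),D,X]$. Lemma 1d, (R4) and (R2) give $\pi\prec b$.

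**Approximation.** Let $\Lambda$ be the finite measure $(1+|w|)\,du\,dP_{D,X}$, which is carried by $\mathcal O$. Continuous functions with compact support in $\mathcal O$ are dense in $L_1(\Lambda)$. Divide such a function by the positive continuous function $Q_uf$ and mollify in $(u,d)$. This shows that $\{Q_ufv:v\in\mathcal V\}$ is dense as well.

We can therefore choose $v$ so that $g_v$ is within $\delta/2$ of $g(Q(u,d,x),d,x)$ in $L_1(\Lambda)$. Since $V(D)$ is uniform given $(D,X)$, (A.6) and Lemma 1b yield

$$\mathbb E[(1+|w|)\,|Y'(D)-g(O)|]\le\delta/2+2C_v\eta\,\mathbb E[1+|w|].$$

Taking $\eta$ small proves part a.

**Exact values.** Constant functions $g$ give structures with arbitrarily large positive and negative $\dot\tau_w$. For such a structure $P$ and $0\le\kappa<1$, consider $\kappa P+(1-\kappa)\tilde P$. By Lemma A.1a, the mixture is weakly unconfounded and generates the same observed distribution. Its randomized counterpart is $\tilde P$, and its selection ratio is $\kappa\pi+1-\kappa\ge1-\kappa$. It therefore belongs to $\mathcal M(a,b)$.

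Because $\mathbb E K(s)=1$ for every $s$, (A.6) shows that $wY'(D)$ is integrable under $\tilde P$. By Lemma A.1b, the mixture has causal parameter $\kappa\dot\tau_w(P)+(1-\kappa)\tau_w$. These values cover $\mathbb R$. $\square$

*Proof of Corollary 1.* For the positive statements, take $a=1+Y'(D)^\downarrow$ and $b=1+\pi^\downarrow$. Then $\int ab<\infty$, by Hölder's inequality in part a and by $xy\le e^x+y\log y$ in part b. Theorem 1 applies.

If $1/p+1/q>1$, choose $\alpha$ with $1-1/q<\alpha<1/p$. Take $a(u)=u^{-\alpha}$ and $b(u)=u^{\alpha-1}$. Then $\int ab=\infty$, and (R3) shows that every member of $\mathcal M(a,b)$ has the required moments.

If $\beta<1$, let $\Gamma(u)=1+1/\beta+\log(1/u)$, and take

$$a=\Gamma^{1/\beta},\qquad b=1+\frac1{u\,\Gamma^{1+1/\beta}}.$$

These are tail profiles with $\int ab=\infty$ and $\int b\log b<\infty$. On $\mathcal M(a,b)$, (R3) gives finite mutual information. Also $Y'(D)^\downarrow(u)\le Cu^{-1}\int_0^ua\le C'a(u)$, which gives the exponential moment. Theorem 2 completes both cases. $\square$

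*Proof of Corollary 2.* Let $a_m$ be the largest positive integer $j\le m+1$ with $\Phi(j^2)\le\Phi(1)+m$. Set $a=a_m$ on $(2^{-m-1},2^{-m}]$. This is an unbounded tail profile, and $\sum_m2^{-m}\Phi(Ca_m)<\infty$ for every $C$.

Choose $u_j$ with $a(u_j)\ge4^j$, and put $b=1+\sum_{j\ge1}2^{-j}u_j^{-1}1_{(0,u_j]}$. Then $b$ is a tail profile and $\int ab=\infty$. The structures in the proof of Theorem 2 satisfy (A.7), as do their mixtures with $\tilde P$. They therefore satisfy the stated moment condition. $\square$

*Proof of Theorem 3.* Consider any admissible structure with nondecreasing curves. By Lemma A.1a and continuity, for almost every $(t,x)$, the law of $Y(d)$ under $P_{t,x}$ has quantile function $Q(\cdot,d,x)$ for all $d$ near $t$. Fatou's lemma, applied to the nonnegative difference quotients, gives

$$0\le\mathbb E[Y'(D)\mid D=t,X=x]\le\int_0^1Q_d(u,t,x)\,du=\mu'(t,x).$$

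Thus $\mathcal I\subseteq[0,\tau_w]$.

For the other inclusion, take a continuous $\chi$ with compact support in $\mathcal O$ and $0\le\chi\le1-\delta$. Let $v$ be a mollification in $(u,d)$ of $\chi Q_d/(Q_uf)$. Then $v\ge0$. As the mollification becomes finer, the supports stay in a fixed compact subset of $\mathcal O$, and $g_v\to(1-\chi)Q_d$ uniformly. We can therefore choose $\delta$, $\chi$ and $v$ so that $g_v>0$ everywhere and $\|g_v\|_{L_1(\Lambda)}$ is as small as we wish.

Use this $v$ in the proof of Theorem 2. Since $Kfv\ge0$, (A.5) gives $Y'\ge g_v-C_v\eta$ on the support of $v$, and $Y'=Q_d$ elsewhere. For small $\eta$, all curves are increasing. By (A.6), $\dot\tau_w$ can be made arbitrarily close to zero. Mixing with $\tilde P$ then produces every value in $(0,\tau_w]$. $\square$

*Proof of Proposition 3.* The argument for Lemma A.1a applies to pairs of doses. For almost every $(t,x)$, the pair $(Y(t),Y(t+\nu))$ therefore has the same law under $P_{t,x}$ and $P_x$ for all small $\nu$. Taking limits of difference quotients shows the same for $Y'(t)$. Thus $(Y'(D),D,X)$ has the same law under $P$ and $\tilde P$, and Lemma A.1b gives Equation (1). $\square$

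## B Appendix: Variants of the Construction

*Proof of Proposition 1.* Take the power profiles $a,b$ from the proof of Corollary 1. Modify the proof of Lemma 1 as follows.

Delete $J$, so that $R=\gamma$. Increase $m_0$ until $\sum_{m>m_0}2^{-m}(a_m^p+b_m^q)\le\eta$. Number the blocks $B_0,B_1,\dots$, and use the level-zero grid for $\zeta$ in $B_0$. That is, set $n_{-1}=n_0$, with $n_0$ large enough for both $B_0$ and $B_1$. For $M=m\in B_0$, define

$$Z=-\lambda_0a_m\sum_j\zeta_j\varphi_{0,j},\qquad\gamma(\omega,t)=1+b_m(\zeta_{j_0(t)}-\theta_m).$$

The other blocks are treated as before. Let $\bar Z=\mathbb E_0Z$, so that $|\bar Z|\le\eta$, and put $K=1+Z-\bar Z$. This function may now take negative values.

The new block adds $-\varphi_{0,j_0(t)}(s)$ to the right side of (A.4). The same calculations give

$$\mathbb E[K(s)|T=t]=1\{s\ne t\},\qquad\mathbb E[|K(s)|\mid T=t]\le4,\qquad\int_0^1|1-K|\le10\eta.$$

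Hence Lemma A.2 applies for small $\eta$.

Given $(\omega,D,X)$, the variable $V(D)$ has density $1+Av_u$. Integrating (A.5) against it gives

$$\mathbb E[Y'(D)|\omega,D,X]=\int_0^1\Big[g_v(1+Av_u)+Q_u\{Kfv+A(fvv_u-v_d)\}\Big]du.$$

Both $A(T)$ and $K(T)$ have mean zero given $(D,X)$, and $\mathbb E[|Y'(D)|\mid D,X]$ is bounded. Therefore

$$\dot\tau_w=\tau_w-\mathbb E\Big[wf\int_0^1Q_uv\,du\Big].$$

The last term is linear in $v$ and does not depend on $\eta$. It is not identically zero, because $Q_ufv$ can approximate $1$ in $L_1(\Lambda)$. Fix $v$ so that $\dot\tau_w=c$.

It remains to let $\eta\to0$. The marginal density $\bar R$ now lies in $[1-4\eta,1+8\eta]$. Write $\zeta(t)$ for the coordinate of $\zeta$ for the cell of $t$, with $\zeta(t)=0$ if $M=0$. Then

$$|r-1|\le24\eta+8b_M\zeta(t),\qquad|1-K(t)|\le\eta+4a_M1\{Z(t)\ne0\}.$$

By the choice of $m_0$, both $\tilde{\mathbb E}|r-1|^q$ and $\tilde{\mathbb E}|1-K(T)|^p$ are $O(\eta)$. Jensen's inequality gives $\tilde{\mathbb E}|\pi-1|^q\to0$. The first expression in (A.5) gives

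$$|Y'(D)-Q_d(V(D),D,X)|\le C_v\{|1-K(T)|+\eta\}.$$

Since $V(D)$ is also uniform given $(D,X)$ under $\tilde P$, we obtain $\tilde{\mathbb E}|Y'(D)|^p\to\mathbb E|Q_d(U,D,X)|^p$. $\square$

*Proof of Proposition 2.* If $\int\ell<\infty$, then $L$ is integrable under both $P$ and $\tilde P$. Since $|\Delta_\nu|\le L$, Equation (A.1) holds and dominated convergence applies to both sides. Equation (1) follows as in the proof of Theorem 1.

Suppose that $\int\ell=\infty$. Define $1=s_0>s_1>\cdots\downarrow0$ by $\int_{s_k}^{s_{k-1}}\ell=1$. Choose $\rho_k\downarrow0$ with $\rho_k\le\eta/\ell(s_{k+1})$. Let $S$ and $T$ be independent uniforms, and put $\omega=(S,T)$ and $W_k(s)=(1-|s-T|/\rho_k)_+$. On the event $S\in(s_k,s_{k-1}]$, define

$$K=1-W_0+\ell(S)(W_{k-1}-W_k).$$

Then $0\le K\le2\ell(S)$, $K(T)=0$ and $\int|1-K|\le2\eta$. Telescoping gives $\mathbb E[K(s)|T=t]=1$ for $s\ne t$. Thus parts a and b of Lemma 1 hold for this $K$.

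By (A.6), the structure from Lemma A.2 has $L\le C\ell(S)$, which implies the required tail bound. The approximation step in the proof of Theorem 2 uses only parts a and b of Lemma 1. Mixing with $\tilde P$ preserves the law of $L$ and moves $\dot\tau_w$ linearly towards $\tau_w$, as before. The identified set is therefore $\mathbb R$. $\square$
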